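# Laddered Robust Conformal Prediction: The Optimal Trade-off Between Calibration and Test-Time Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction (RCP) returns sets that contain the true label with a prescribed probability under any bounded perturbation. Front-loaded RCP obtains this guarantee for black-box models by spending $m$ forward passes per calibration point and only $k$ per test point. We determine what each budget can buy. We measure a procedure by its *slack*: how far the threshold of an exact, noise-free verifier must be lowered before its sets contain those of the procedure. For smooth models in high dimension and small enough miscoverage, the optimal slack among procedures valid for every black box is $\Theta((\log m)^{-\nu_k})$, where
$$\nu_k=\frac{3\,(k-1)!}{2^k}\sum_{i=0}^{k-1}\frac{2^i}{i!}-1=\tfrac12,\ \tfrac54,\ \tfrac{11}4,\ \tfrac{49}8,\ \dots$$
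The lower bound covers all adaptive procedures. The upper bound queries one random line at a ladder of noise levels and uses a new black-box certificate. Methods that aggregate independent noisy scores have slack $\Omega(1/\log m)$ even with $m$ test-time samples, so two correlated passes improve on the rate of all of them.

## 1. Introduction

Conformal prediction turns the scores of any model into sets that cover the true label with probability $1-\alpha$ (Vovk et al., 2005). A small adversarial perturbation of the test input can destroy this guarantee, and robust conformal prediction restores it (Gendler et al., 2022). Ideally, one would compute the exact worst-case score around each calibration point and calibrate on those values. White-box verifiers approximate this ideal (Jeary et al., 2024; Massena et al., 2025). Black-box methods use randomized smoothing (Cohen et al., 2019), and pay for the added noise with larger sets or more forward passes.

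BinCP (Zargarbashi & Bojchevski, 2025) samples heavily during both calibration and inference. RCP1 (Zargarbashi et al., 2025) uses one sample in each. Zargarbashi et al. (2026a) ask whether sets can shrink while inference stays cheap, and answer with FLoR, which moves the sampling into calibration. FLoR$^{(1)}$ uses one noisy pass per test point, and FLoR$^{(k)}$ takes a majority over $k$ independent passes. This leaves open how far heavier calibration can go, and how a few additional passes are best spent.

We resolve both questions for smooth models. We require validity for *every* black box, and compare sets with those of the exact verifier when the model happens to be smooth. The table summarizes the results. Its lower bounds for three and four passes require small $\alpha$ (§ 4).

| Test-time rule | Best possible slack | $\log m$ needed for slack $\Delta$ |
|---|---|---|
| One pass | $\Theta((\log m)^{-1/2})$ | $\Theta(\Delta^{-2})$ |
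| Up to $m$ i.i.d. noisy scores | $\Omega((\log m)^{-1})$ | $\Omega(\Delta^{-1})$ |
| Two passes | $\Theta((\log m)^{-5/4})$ | $\Theta(\Delta^{-4/5})$ |
| Three passes | $\Theta((\log m)^{-11/4})$ | $\Theta(\Delta^{-4/11})$ |
| Four passes | $\Theta((\log m)^{-49/8})$ | $\Theta(\Delta^{-8/49})$ |

With one pass, no choice of noise or certificate improves on the rate of Gaussian smoothing. With more passes the exponent grows factorially. The gain comes from front-loading: calibration locates the nearly worst perturbations of each point and certifies much smaller noise levels around them. Inference benefits from this without locating anything.

## 2. Background

**Front-loaded procedures.** Let $s:\mathbb R^d\times\mathcal Y\to[0,1]$ be a Borel conformity score. A forward pass at $z$ returns $s(z,\cdot)$. The points $(x_i,y_i)_{i\le n+1}$ are i.i.d. from $\mathcal P$, and the first $n$ form the calibration set. We scale the input so that the threat model $\mathcal B(x)$ is the closed unit $\ell_2$ ball around $x$.

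An *$(m,k)$-procedure* makes at most $nm$ forward passes during calibration and at most $k$ per test input. Both stages may be randomized and adaptive, and calibration may store anything. The procedure is *valid* if, for every $s$ and $\mathcal P$,
$$\mathbb E\Big[\inf_{\tilde x\in\mathcal B(x_{n+1})}\Pr\big[y_{n+1}\in\mathcal C(\tilde x)\big]\Big]\ge1-\alpha .\tag{1}$$
The inner probability is over test-time randomness. This is the guarantee of RCP1 and FLoR.

**Regular instances.** Fix $k$ and $A\ge1$. A pair $(x,y)$ is *regular* if:

1. For all labels $y'$ and all $\|z-x\|\le1+\sqrt d$, we have $s(z,y')=\phi_{y'}(Wz)$. Here $\|W\|_F\le A$, and each $\phi_{y'}$ has continuous derivatives of orders $1,\dots,\max(k,2)$ with operator norm at most $A$.
2. $\|\nabla s(\cdot,y)\|\ge1/A$ on $\mathcal B(x)$.

Both $W$ and $\phi$ are unknown and may depend on $x$. The first condition describes a smooth network of any width or depth whose first layer has bounded Frobenius norm. An instance $(s,\mathcal P)$ is regular if almost every pair is. Validity will never rely on regularity.

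**The exact verifier and slack.** Fix a tolerance $0<\eta\le\alpha/2$, and assume $n\ge2/\alpha$. Let $S_i^*=\inf_{z\in\mathcal B(x_i)}s(z,y_i)$, and let $\lambda^*$ be the $\lfloor(\alpha-\eta)(n+1)\rfloor$-th smallest of $S_1^*,\dots,S_n^*$. The exact verifier returns the labels with score at least $\lambda^*$. A procedure has *slack* at most $\Delta$ if, on every regular instance,
$$\Pr\big[\mathcal C(x_{n+1})\subseteq\{y:s(x_{n+1},y)\ge\lambda^*-\Delta\}\big]\ge1-\eta .\tag{2}$$

**The noise ladder.** Both of our bounds use the same scales. For $\ell>1$, put $a_0=\sigma_0=1$ and
$$\sigma_j=\sqrt{a_{j-1}/\ell}\quad(1\le j\le k),\qquad a_j=\sigma_1\cdots\sigma_{j-1}\,\sigma_j^{\,k-j}\quad(1\le j<k),\qquad a_k=\sigma_1\cdots\sigma_k .\tag{3}$$
For $1\le j<k$ these give $\sigma_{j+1}/\sigma_j=(\sigma_j/\sigma_{j-1})^{(k-j)/2}$. Hence
$$\frac{\sigma_j}{\sigma_{j-1}}=\ell^{-\frac{(k-1)!}{(k-j)!\,2^j}}\le\ell^{-1/4},\qquad a_k=a_{k-1}\sigma_k=\ell\sigma_k^3=\ell^{-\nu_k}.\tag{4}$$
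The $a_j$ are decreasing. We always take $\ell$ proportional to $\ln m$.

## 3. Robust CP on a Noise Ladder

**High-level view.** With $m$ samples, calibration can check the behavior of noise level $\sigma$ throughout a ball of radius about $\sigma\sqrt{\ln m}$. A pass at level $\sigma_1=\ell^{-1/2}$ can therefore be trusted on all of $\mathcal B(x)$, and it reveals the score to within about $\sigma_1$.

Now let $k=2$. To get past that pass, the adversary must bring the true score within $\sigma_1$ of its minimum. This confines the perturbation to a few balls of radius about $\sqrt{\sigma_1}$. There, calibration can check the smaller level $\sigma_2=\ell^{-3/4}$. If both passes lie on one line, extrapolating to zero noise leaves an error of order $\sigma_1\sigma_2=\ell^{-5/4}$.

The difficulty is the certificate. Collinear queries determine the input, so their joint laws at two different inputs are mutually singular and the Neyman–Pearson bound is vacuous. Lemmas 3.1 and 3.2 replace it.

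**Inference.** Let $K=\lceil4k/\eta\rceil$ and $b=A\,(A\sqrt{2/\eta})^{k-1}$. At input $\tilde x$:

1. Draw $\epsilon\sim\mathcal N(0,I)$, and independently draw each $t_j$ uniformly from $\{\sigma_j,2\sigma_j,\dots,K\sigma_j\}$.
2. Evaluate the model at $\tilde x+t_1\epsilon,\dots,\tilde x+t_k\epsilon$.
3. For each $y$, let $p$ be the polynomial of degree below $k$ with $p(t_j)=s(\tilde x+t_j\epsilon,y)$. Set $\hat s(\tilde x,y)=p(0)$ if the coefficient of $t^{k-1}$ has absolute value at most $b$. Otherwise set $\hat s(\tilde x,y)=+\infty$.
4. Return $\mathcal C(\tilde x)=\{y:\hat s(\tilde x,y)\ge\lambda\}$, where $\lambda$ comes from calibration.

**A black-box certificate.** Fix a label and write $h=s(\cdot,y)$. Take $\ell$ large enough that $K\sigma_{j+1}\le\sigma_j/2$, and call $\sigma_j,\dots,K\sigma_j$ the *nodes of level $j$*.

For $j<k$, let $\mathcal T_j$ consist of all sets with one node from each level below $j$ and $k-j$ distinct nodes of level $j$. Let $\mathcal T_k$ consist of all sets with one node per level. Then $|\mathcal T_j|\le K^k$, and the nodes of any $T\in\mathcal T_j$ have product at most $K^ka_j$. Extrapolation to zero from $T$ is
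$$I_T(z,\epsilon)=\sum_{t\in T}w_t\,h(z+t\epsilon),\qquad w_t=\prod_{t'\in T\setminus\{t\}}\frac{t'}{t'-t},\qquad\sum_t|w_t|\le\Lambda:=kK^k .$$

The first lemma shows that passes finer than level $j$ cannot do much harm, whatever they return.

**Lemma 3.1.** *Let $C_0=(1+\Lambda)bK^k$. For every $h$, $\tilde x$, $\epsilon$ and $j\le k$, with probability at least $1-k/K$ over the nodes,*
$$\hat s(\tilde x,y)\ge\min_{T\in\mathcal T_j}I_T(\tilde x,\epsilon)-C_0a_j .$$

*Proof.* For $j=k$, take $T$ to be the drawn nodes. For $j<k$, condition on all nodes except $t_j$, and let $p_-$ be the interpolant of degree at most $k-2$ through them. Then $p(t)-p_-(t)$ is the coefficient tested in step 3 times $\prod_{i\ne j}(t-t_i)$. If a value of $t_j$ passes the test, we get
$$|p-p_-|\le bK^ka_j\quad\text{on }[0,K\sigma_j].\tag{5}$$

If fewer than $k-j$ of the $K$ values pass, then $\hat s=+\infty$ with probability at least $1-k/K$. Otherwise, form $T\in\mathcal T_j$ from $t_1,\dots,t_{j-1}$ and $k-j$ passing values. By Eq. 5, $|h(\tilde x+t\epsilon)-p_-(t)|\le bK^ka_j$ for all $t\in T$. Since $|T|=k-1$, we have $p_-(0)=\sum_tw_tp_-(t)$, so $|p_-(0)-I_T|\le\Lambda bK^ka_j$. Applying Eq. 5 at zero proves the claim for every passing value. The other values give $\hat s=+\infty$. $\square$

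The second lemma bounds the fluctuation of $I_T$ using only Gaussian averages. Write $G_tf(z)=\mathbb Ef(z+t\epsilon)$, and define
$$f_T(z)=\mathbb E|I_T(z,\epsilon)-h(z)|,\qquad\mu_T=\sum_tw_tG_th,\qquad\rho_T=\sum_t|w_t|\,G_tf_T .$$

**Lemma 3.2.** *For every $h$ and $\tilde x$, $\ \mathbb E\big(\mu_T(\tilde x)-I_T(\tilde x,\epsilon)\big)_+\le\rho_T(\tilde x)$.*

*Proof.* We use the grid argument from self-correction of polynomials (Gemmell et al., 1991; Rubinfeld & Sudan, 1996). For independent $\epsilon,\epsilon'$, the quantity
$$J=\sum_{t,t'}w_tw_{t'}\,h(\tilde x+t\epsilon+t'\epsilon')=\sum_tw_t\,I_T(\tilde x+t\epsilon,\epsilon')$$
is symmetric in $\epsilon$ and $\epsilon'$, and $\mathbb E|J-I_T(\tilde x,\epsilon)|\le\rho_T(\tilde x)$. Thus $\mathbb E|I_T(\tilde x,\epsilon)-I_T(\tilde x,\epsilon')|\le2\rho_T(\tilde x)$. Since $\mathbb EI_T=\mu_T$, Jensen's inequality gives $\mathbb E|I_T-\mu_T|\le2\rho_T$. The positive part contributes exactly half. $\square$

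The *level-$j$ certificate* is
$$V_j=\min_{T\in\mathcal T_j}\big(\mu_T-K^{k+1}\rho_T\big)-C_0a_j .$$
The two lemmas, Markov's inequality and a union bound give, for every model and input,
$$\Pr[\hat s(\tilde x,y)<V_j(\tilde x)]\le(k+1)/K\le\eta/2 .\tag{6}$$

The function $V_j$ involves only averages $G_t$ with $t\ge\sigma_j$, so it can be estimated on a whole ball at once. Put $R=\frac18\sqrt{\ln m}$. The next two lemmas are proved in § B.1.

**Lemma 3.3.** *Let $m\ge d^2$ be large. Suppose that at any $z$ we can draw a sample in $[-1,1]$ with mean $f(z)$. For any ball of radius $Rt$, $O(m^{3/4}\ln m)$ samples estimate $G_tf$ to within $8m^{-1/32}$ uniformly on the ball, except with probability $m^{-4}$.*

**Lemma 3.4.** *There is $C_1=C_1(k,A,\eta)\ge2$ such that, for large $\ell$, every regular pair with $S^*=\min_{\mathcal B(x)}h$ satisfies:*

*(i) $|V_j-h|\le(C_1-2)a_j$ on $\mathcal B(x)$.*

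*(ii) For $a>0$, the set $\{z\in\mathcal B(x):h(z)\le S^*+a\}$ is covered by $(1+4/\sqrt a)^{2A^4}$ balls of radius $5A^2\sqrt a$.*

**Calibration.** Set $\ell=\ln m/(6400A^4C_1)$, so that $R\sigma_{j+1}=5A^2\sqrt{4C_1a_j}$. For each calibration point, start from $U_0=\mathcal B(x)$, which lies in one ball of radius $R\sigma_1$. For $j=1,\dots,k$:

1. Estimate $V_j$ on each ball covering $U_{j-1}$, applying Lemma 3.3 to $h$ and to each $f_T/(1+\Lambda)$ with fresh samples. Subtract $a_k$ and call the result $\hat V_j$. Where balls overlap, use the first.
2. Let $U_j=\{z\in U_{j-1}:\hat V_j(z)\le\inf_{U_{j-1}}\hat V_j+2C_1a_j\}$.
3. If $j<k$, cover $U_j$ by at most $m^{1/8}$ balls of radius $R\sigma_{j+1}$. If $j=k$ or no such cover exists, reset $U_j=\emptyset$ and stop.

The calibration score is $S=\min_j\inf_{U_{j-1}\setminus U_j}\hat V_j$. The threshold $\lambda$ is the $\lfloor(\alpha-\eta)(n+1)\rfloor$-th smallest of $S_1,\dots,S_n$.

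**Theorem 3.5** (Upper bound). *There are $C,m_0$, depending only on $k,A,\eta$, such that for $m\ge\max(m_0,d^2,n)$ this is a valid $(m,k)$-procedure with slack at most $C(\ln m)^{-\nu_k}$. The containment in Eq. 2 also holds at any $\tilde x\in\mathcal B(x_{n+1})$ chosen before the test-time randomness.*

*Proof.* One sample for $f_T$ costs at most $k+1$ passes, so each calibration point uses $O(m^{7/8}\ln m)\le m$ passes. For large $m$, except with probability $m^{-3}$ per point, all stages satisfy
$$V_j-2a_k\le\hat V_j\le V_j\quad\text{on }U_{j-1}.\tag{7}$$

*Validity.* Imagine computing $S_{n+1}$ for the clean test point. By exchangeability, $\Pr[S_{n+1}<\lambda]\le\alpha-\eta$. The sets $U_{j-1}\setminus U_j$ partition $\mathcal B(x_{n+1})$. So if $S_{n+1}\ge\lambda$ and Eq. 7 holds, every $\tilde x$ in the ball has some $j$ with $V_j(\tilde x)\ge\lambda$. By Eq. 6, the left side of Eq. 1 is at least $1-(\alpha-\eta)-m^{-3}-\eta/2\ge1-\alpha$.

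*The threshold.* At a regular point, Eq. 7 and Lemma 3.4(i) give $|\hat V_j-h|\le C_1a_j$. By induction, for $j<k$ the set $U_j$ contains a minimizer of $h$ and lies in $\{h\le S^*+4C_1a_j\}$. Lemma 3.4(ii) covers it by $\mathrm{polylog}(m)$ balls of the required radius, so calibration reaches stage $k$. Points discarded earlier have $\hat V_j\ge S^*$, and the last stage has $\hat V_k\ge S^*-C_1a_k$. Thus $\lambda\ge\lambda^*-C_1a_k$, except with probability $nm^{-3}$.

*The set.* With probability at least $1-\eta/2-o(1)$, both $\|W\epsilon\|\le A\sqrt{2/\eta}$ and $K\sigma_1\|\epsilon\|\le\sqrt d$ hold. The tested coefficient is a divided difference of order $k-1$, so it is then at most $b$ for every label. The interpolation remainder gives $|\hat s(\tilde x,y)-s(\tilde x,y)|\le A\|W\epsilon\|^kK^ka_k$ for every label. Eq. 4 completes the proof. $\square$

The last step also addresses the stochasticity of smoothed sets. On regular instances, all scores are within $O(a_k)$ of their noise-free values with probability at least $1-\eta$.

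## 4. Limits of Front-Loading

**High-level view.** Suppose the adversary moves a distance $\delta$ in a hidden direction. We can then alter the model at all noise levels below about $\delta/\sqrt{\ln m}$ around the attacked input without calibration noticing. Because the ball is round, this detour costs only about $\delta^2$ in score.

The queries at larger noise levels must detect that loss. If $j$ such queries sit on or above the ladder, their resolution is no finer than $a_j$, even with help from the remaining queries. The next query must therefore have level at least about $\sqrt{a_j/\ln m}$. This is the recursion in Eq. 3.

Let $\alpha_1=\frac12$, and let $\alpha_k=\frac14(12\nu_k+2)^{2-k}$ for $k\ge2$.

**Theorem 4.1** (Lower bound). *Fix $k$, $\alpha<\alpha_k$ and $\eta<(\sqrt{\alpha_k}-\sqrt\alpha)^2$. There are $A,c,m_0>0$ such that the following holds whenever $\max(m_0,n)\le m\le e^{d/256}$. For every valid $(m,k)$-procedure there is a regular two-label instance on which:*

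1. *every true label has worst-case score at least $\frac14$;*
2. *every wrong label has clean score below $\frac14-c(\ln m)^{-\nu_k}$;*
3. *the procedure includes the wrong label at the clean test point with probability greater than $\eta$.*

*In particular, its slack is at least $c(\ln m)^{-\nu_k}$. The statement also holds with $\alpha_k$ replaced by $1/(k+1)$ and $\nu_k$ by $\nu_{k+1}$.*

On this instance the exact verifier never returns a wrong label. Together, Theorems 3.5 and 4.1 determine the optimal slack up to constants for $d^2\le m\le e^{d/256}$. At $\alpha=0.1$ they give the exact rate for one and two passes, and show that the ladder is within one pass of optimal for every $k\le8$.

**Independent samples saturate.** BinCP, RCP1 and FLoR$^{(k)}$ all decide from i.i.d. noisy scores at one noise level. No such rule reaches the two-pass rate.

**Proposition 4.2.** *Let $\eta<(1-\sqrt\alpha)^2$. Suppose inference sees only the input and the score vectors at up to $m$ i.i.d. draws from $\mathcal N(\tilde x,\sigma^2I)$, where $\sigma$ is fixed before calibration. For suitable $A,c,m_0$ independent of $\sigma$, and $m$ in the range of Theorem 4.1, every valid procedure of this form has slack at least $c/\ln m$.*

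The proofs are in § B.2 and § B.3.

## 5. Conclusion

We determined the optimal trade-off between calibration and test-time passes for black-box RCP on smooth models. Heavier calibration reduces the slack only as a power of $\log m$, while that power grows factorially with the number of test-time passes. Independent sampling cannot raise it above one. Two passes on a common line already reach $5/4$, with a guarantee that holds for every model. Related work and limitations are in § A.

## Impact Statement

This work is theoretical. It concerns the cost of coverage guarantees and does not evaluate a deployed system.

## A. Related Works and Limitations

The separation of calibration and inference budgets is due to Zargarbashi et al. (2026a), who later apply it to proxy certificates (2026b). Neither work gives a lower bound over all procedures. Mohapatra et al. (2020), Levine et al. (2020) and Li et al. (2022) strengthen smoothing certificates using gradients, antithetic pairs and a second noise distribution, respectively. They certify the usual smoothed classifier, while we certify a predictor whose own passes are correlated.

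Several ingredients are classical. Extrapolating to zero noise is Richardson's method, known in statistics as SIMEX (Cook & Stefanski, 1994). Lemma 3.1 follows the idea of the line-versus-point test (Arora et al., 1998), and Lemma 3.2 adapts polynomial self-correction. The closest use of these ideas in machine learning that we know is by Goldwasser et al. (2025). They remove backdoors with correlated queries, assuming the ground truth is close to a linear function or a polynomial. Our coverage guarantee needs no such assumption.

Refining covers of nearly optimal sets is standard in certified optimization (Bachoc et al., 2021). Hiding a modification along a random direction is standard in oracle lower bounds (e.g. Kornowski & Shamir, 2021). To our knowledge, the ladder, its black-box certificate and the matching exponents are new.

**Limitations.**

1. **Cost model.** We count forward passes. Inference is cheap, but our calibration solves covering and minimization problems for which we give no polynomial-time algorithm.
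2. **Asymptotics.** The rates are for fixed $k$, and the constants are large. We report no experiments.
3. **Coverage level.** For $k\ge3$ the exponents match only for small $\alpha$.
4. **Benchmark.** Slack is a worst-case comparison with the verifier of the given model. On a particular instance, smoothing may give smaller sets than that verifier.

## B. Supplementary to Theory

### B.1. Proofs for § 3

*Proof of Lemma 3.3.* Let $z_0$ be the center and $N=\lceil m^{3/4}\rceil$. Draw samples $F_i$ at $z_0+t\epsilon_i$ for $i\le N$. With $L=m^{1/16}$ and $\psi(u)=\min(e^u,L)$, estimate $G_tf(z_0+t\theta)$ for $\|\theta\|\le R$ by
$$e^{-\|\theta\|^2/2}\,\frac1N\sum_iF_i\,\psi(\langle\theta,\epsilon_i\rangle).$$
Without truncation this is unbiased. Since $(e^u-L)_+\le e^{2u}/L$, the bias is at most $e^{2R^2}/L=m^{-1/32}$.

The maps $F_i(\psi-1)$ are $L$-Lipschitz and vanish at zero. By the contraction inequality, such maps increase an expected absolute Rademacher supremum by a factor of at most $2L$ (Ledoux & Talagrand, 1991, Theorem 4.12). With symmetrization, the expected uniform deviation from the mean is therefore at most
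$$(1+4LR\sqrt d)/\sqrt N=O(Rm^{-1/16}).$$
For large $m$, Markov's inequality gives uniform error at most $8m^{-1/32}$ with probability at least $3/4$. By Hoeffding's inequality, the pointwise median of $\lceil32\ln m\rceil$ independent runs fails with probability at most $m^{-4}$. $\square$

*Proof of Lemma 3.4.* (i) Let $T\in\mathcal T_j$. If $\|z-x\|\le1+\sqrt d/2$ and $K\sigma_1\|\epsilon\|\le\sqrt d/2$, the interpolation remainder gives
$$|I_T(z,\epsilon)-h(z)|\le A\|W\epsilon\|^{|T|}K^ka_j .$$
The moments of $\|W\epsilon\|$ up to order $k$ are bounded in terms of $A$ and $k$. By Gaussian concentration, the condition on $\epsilon$ fails with probability at most $\exp(-(\sqrt\ell/(2K)-1)^2/2)=o(a_k)$, and the error is always at most $1+\Lambda$. Hence $f_T(z)=O(a_j)$ for these $z$. The same tail bound gives $\rho_T=O(a_j)$ on $\mathcal B(x)$, and $|\mu_T-h|\le f_T$. This proves (i).

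(ii) Take two points of the set, with difference $v$. Their midpoint is within $1-\|v\|^2/8$ of $x$, and has score at most $S^*+a+A\|Wv\|^2/8$. Gradient flow from the midpoint, run for arc length $\|v\|^2/8$, stays in $\mathcal B(x)$ and lowers the score by at least $\|v\|^2/(8A)$. Therefore
$$\|v\|^2\le8Aa+A^2\|Wv\|^2 .$$
Let $\Pi$ project onto the right singular vectors of $W$ whose squared singular values exceed $1/(2A^2)$. Its rank is at most $2A^4$, and the last inequality gives $\|v\|^2\le16Aa+2A^4\|\Pi v\|^2$. Partition $\Pi\mathcal B(x)$ into at most $(1+4/\sqrt a)^{2A^4}$ cells of diameter at most $\sqrt a$. The part of the set above each cell has diameter below $5A^2\sqrt a$. $\square$

### B.2. Proof of Theorem 4.1

We first analyze a query game and then embed it in an instance.

Let $\beta>0$ be small. The constants $D,C_*,H,\gamma,\kappa$ are chosen after $\beta$, in that order. The notation $O(\beta)$ hides factors depending only on $k$ and $\alpha$, and $o(1)$ refers to $m\to\infty$. The letter $C$ denotes constants depending only on $k,D,C_*$. We use the ladder with $\ell=\kappa^{-2}\ln m$, and set $\sigma_{k+1}=0$.

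**The game.** Let $g=(g_\iota)$ be a standard Gaussian vector indexed by the monomials of degree at most $k$ in $D$ variables. Put $Q(\xi)=\sum_{|\iota|\ge1}g_\iota\xi^\iota$, and choose $H\ge1$ with $\Pr[\|g\|>H]\le\beta$.

Let $u_*=\kappa a_k$, and call $\{u_*\ell^{i/12}:i=0,1,\dots\}$ the *grid*. For $0\le j<k$, let $\mathcal U_j$ be the set of grid values at most $a_j\ell^{-1/12}$, and put
$$\delta_j=16\sigma_{j+1}\sqrt{\ln m}=16\kappa\sqrt{a_j},\qquad\theta_j=2\delta_j^2/\gamma .$$
Put $\mathcal U_k=\{u_*\}$, $\delta_k=0$ and $\theta_k=3Hu_*$. For large $\ell$, the sets $\mathcal U_j$ decrease in $j$ and have at most $12\nu_k+1$ elements.

A player adaptively makes $k$ queries $(\xi,\tau)$ with $\tau/C_*\le\|\xi\|\le C_*\tau$, and then says *keep* or *drop*. We call $\tau$ the *scale* of the query. For $u\in\mathcal U_j$, let $\theta=u(g_0-2H)$. The answers are:

- $\theta+Q(\xi)$ in the clean world $\mathsf C_u$;
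- $\theta+Q(\xi)+\theta_j\,\mathbb I[\tau\ge\sigma_{j+1}]$ in the attacked world $\mathsf A_{j,u}$.

Write $\mathrm{err}(j,u)=\mathsf A_{j,u}(\text{drop})+\mathsf C_u(\text{keep})$.

Sort the scales as $\tau_{(1)}\ge\dots\ge\tau_{(k)}$. Let $F_j$ be the event that $\tau_{(i)}<\sigma_i$ for some $i\le j$, with $F_0=\emptyset$. The queries have *type $j<k$* on $F_{j+1}\setminus F_j$, and *type $k$* outside $F_k$. Given $j$, call a query *near* if its scale is below $\sigma_{j+1}$, and *far* otherwise. In type $j$ there are exactly $j$ far queries.

**Lemma B.1.** *An adaptive algorithm chooses pairs $(v_i,b_i)$. It observes $\langle v_i,g\rangle$ in one world and $\langle v_i,g\rangle+b_i$ in another, with $g$ standard Gaussian. Suppose every transcript in an event $E$ admits $g'$ with $\|g'\|\le\zeta$ and $\langle v_i,g'\rangle=b_i$ for all $i$. Then the two probabilities of $E$ differ by at most $\zeta/2$.*

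*Proof.* Halt the algorithm before any query for which such a $g'$ would cease to exist. This does not affect $E$. Orthonormalize the $v_i$ in order. A linearly dependent query has an answer determined by the earlier ones, in the same way in both worlds. The other answers become conditionally $\mathcal N(0,1)$ and $\mathcal N(b_i',1)$, with $\sum_i b_i'^2\le\zeta^2$ on every path. The chain rule bounds the KL divergence by $\zeta^2/2$, and Pinsker's inequality finishes the proof. $\square$

Write $\|q\|$ for the Euclidean norm of the coefficients of a polynomial.

**Lemma B.2.** *(a) For at most $k$ queries with positive scales, there is $q$ of degree at most $k$ that equals $1$ at all of them, with $q(0)=0$ and $\|q\|\le C\prod_i\max(1,1/\tau_i)$.*

*(b) For queries of type $1\le j<k$ and large $\ell$, there is $q$ of degree below $k$ that equals $1$ at the far queries and $0$ at the near ones, with*
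$$\|q\|\le C/a_j,\qquad|q(0)|\le C\sigma_j^{-(k-j)}\prod_{i\text{ near}}\tau_i .$$

*Proof.* For (a), take $q=1-\prod_i(1-\langle\xi,\xi_i\rangle/\|\xi_i\|^2)$.

For (b), project onto a direction in which every $\xi_i$ has a coordinate $\zeta_i$ with $|\zeta_i|\ge\|\xi_i\|/C$. A random direction works with positive probability. It suffices to construct $q$ in this one variable. Put
$$F(\zeta)=\prod_{i\text{ far}}(1-\zeta/\zeta_i),\qquad N(\zeta)=\prod_{i\text{ near}}(\zeta-\zeta_i).$$
Let $P$, of degree below $k-j$, interpolate $1/F$ at the near nodes, counted with multiplicity. Then $q=1-FP$ has the required values.

Choose $r=\sigma_j/C$ so that all far nodes have modulus at least $2r$. Then $|1/F|\le2^j$ on the complex disc of radius $r$. By Eq. 4, the near nodes have modulus at most $r/2$. For $|\zeta|\le r/2$, Hermite's remainder formula gives
$$\Big|\frac1{F(\zeta)}-P(\zeta)\Big|=\Big|\frac{N(\zeta)}{2\pi\mathrm i}\oint_{|\omega|=r}\frac{d\omega}{F(\omega)N(\omega)(\omega-\zeta)}\Big|\le2^{k+1}\frac{|N(\zeta)|}{r^{k-j}} .$$
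At $\zeta=0$ this is the bound on $q(0)$. It also shows $|P|\le2^{k+2}$ on the smaller disc, so Cauchy's estimates give $\|P\|\le C\sigma_j^{-(k-j-1)}$. Finally, $\|F\|\le C/(\sigma_1\cdots\sigma_j)$. $\square$

**Lemma B.3.** *For small $\kappa$ and large $\ell$, there is a multiset $\mathcal M$ of at most $1/\alpha_k$ pairs $(j,u)$ such that every player satisfies $\sum_{\mathcal M}\mathrm{err}(j,u)\ge1-O(\beta)$.*

*Proof.* Choose $\kappa$ so that $C\theta_j/a_j\le\beta$ for all $j$. We show by induction that, for each $u\in\mathcal U_j$, $\mathsf C_u(F_j)$ is at most $O(\beta)$ plus a sum of at most $N_j$ error terms. The list of terms will not depend on the player.

The worlds $\mathsf C_u$ and $\mathsf A_{0,u}$ agree on type $0$. Hence $\mathsf C_u(F_1)\le\mathrm{err}(0,u)$, and $N_1=1$.

Now let $1\le j<k$ and $u\in\mathcal U_{j+1}$. When at least $k-j$ near queries are made, define
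$$\varrho=\sigma_1\cdots\sigma_j\times(\text{product of the scales of the first }k-j-1\text{ near queries})\le a_j .$$
Let $B_{u'}$ be the event that $\varrho$ is defined and that $u'$ is the smallest grid value at least $\max(u,\varrho\ell^{-1/6})$. On this event, either $u'=u$ or $u<u'<\varrho\ell^{-1/12}$. In both cases $u'\in\mathcal U_j$. The events $B_{u'}\setminus F_j$ partition type $j$.

We first change the clean world, and claim that
$$\mathsf C_u(B_{u'}\setminus F_j)\le\mathsf C_{u'}(B_{u'})+o(1).\tag{8}$$
Only $u'>u$ needs proof. Stop the player when it issues its $(k-j)$-th near query, before the answer.Let $E$ be the event that $B_{u'}$ holds and that the answered queries satisfy $\prod\max(1,1/\tau_i)\le1/\varrho$. It is determined by the stopped transcript, and $B_{u'}\setminus F_j\subseteq E\subseteq B_{u'}$. Condition on the offsets $\theta,\theta'$ of the two worlds. By Lemmas B.1 and B.2(a), the probabilities of $E$ differ by at most $C|\theta-\theta'|\ell^{-1/12}/u'$. Since $\mathbb E|\theta-\theta'|\le6Hu'$, Eq. 8 follows.

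Next we compare $\mathsf C_{u'}$ with $\mathsf A_{j,u'}$. On $B_{u'}\setminus F_j$, their answers differ by $\theta_jq$, with $q$ from Lemma B.2(b). This corresponds to a shift of $g$ of norm at most
$$\theta_j\|q\|+\frac{\theta_j|q(0)|}{u'}\le\beta+\beta\,\frac{\varrho}{u'}\,\frac{\sigma_{j+1}}{\sigma_j}\le\beta+\beta\,\ell^{1/6-1/4}\le2\beta .$$
Apply Lemma B.1 to the part of this event on which the player drops. This gives $\mathsf C_{u'}(B_{u'}\setminus F_j)\le\mathrm{err}(j,u')+\beta$. Together with Eq. 8,
$$\mathsf C_u(F_{j+1})\le\mathsf C_u(F_j)+\sum_{u'}\big[\mathsf C_{u'}(F_j)+\mathrm{err}(j,u')+2\beta\big].$$
If the sum has at most $n_j$ terms, we may take $N_{j+1}+1=(N_j+1)(n_j+1)$. In general $n_j\le12\nu_k+1$. For $j=k-1$ the value of $\varrho$ is fixed, so $n_{k-1}=1$. Thus $N_k+1\le1/\alpha_k$.

On type $k$, Lemmas B.1 and B.2(a) give $\mathsf C_{u_*}(F_k^c)\le\mathrm{err}(k,u_*)+\beta$. Adding the bound on $\mathsf C_{u_*}(F_k)$ proves the lemma. $\square$

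**The instance.** Let $\phi_0(\xi)=\frac14+\frac18\sin(\langle\xi,e_1\rangle/2)$ and $\psi=\phi_0+\frac12$. Define
$$\phi^{\vartheta}(\xi)=\phi_0(\xi)+\gamma e^{-\|\xi\|^2}\big(\vartheta+Q(\xi)\big).$$
Choose $\gamma$ so that the added term and its derivatives up to order $\max(k,2)$ are at most $10^{-3}$ whenever $|\vartheta|\le1$ and $\|g\|\le H$. Take $\kappa$ small enough that $\theta_0\le1$ and $\delta_0\le0.1$. Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ within distance $\frac14$ of $e_1$, and zero beyond distance $\frac12$.

Take $N$ disjoint balls of radius $2L$ in $\mathbb R^d$, called *clusters*. Here $N$ and $L$ are as large as needed in terms of $m$ and $d$. Scores vanish outside the clusters. Independently for each cluster, draw:

- a clean point $x$, uniform in the concentric ball of radius $L$;
- a uniformly random orthonormal frame, consisting of the $D$ rows of $W$ and one further vector $v$;
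- $g$, conditioned on $\|g\|\le H$;
- a uniform pair $(j,u)\in\mathcal M$, which determines $\theta=u(g_0-2H)$;
- the label, which is $1$ with probability $\pi=\sqrt{\alpha/\alpha_k}$ and $2$ otherwise.

Let $\mathcal P$ be uniform on the $N$ labeled points. Within a cluster, the scores are functions of $\xi=W(z-o)$, as follows.

*Label 2.* Put $o=x$, $s(z,1)=\phi^\theta(\xi)$ and $s(z,2)=\psi(\xi)$.

*Label 1.* Put $\phi=\phi^{\theta+\theta_j}$, $\mathbf n=\nabla\phi(0)/\|\nabla\phi(0)\|$, and
$$o=x-\sqrt{1-\delta_j^2}\,W^\top\mathbf n+\delta_jv\in\mathcal B(x),\qquad s(z,1)=\phi(\xi),\qquad s(z,2)=(1-\chi(\xi))\psi(\xi).$$

The gradients of $\phi$ and $\psi$ have norm at least $0.03$ on $\|\xi\|\le2$. So every such instance is regular, for a constant $A$ independent of $m$ and $d$.

We now check items 1 and 2 of the theorem. For label 2, the true score is at least $5/8$, and the wrong clean score is $\frac14+\gamma\theta\le\frac14-\gamma Hu_*$. For label 1, the wrong clean score is zero.

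It remains to bound the true score for label 1. If $\|\xi-\mathbf n\|\le1$, then $\langle\xi,\mathbf n\rangle\ge\|\xi\|^2/2$. Since $\|\nabla\phi(0)\|\ge\sup\|\nabla^2\phi\|$, Taylor's theorem gives $\phi(\xi)\ge\phi(0)$ on this ball. The image of $\mathcal B(x)$ is the same ball shifted by at most $\delta_j^2$, and $\phi$ is $1$-Lipschitz. For large $\ell$, the worst-case score is therefore at least
$$\tfrac14+\gamma(\theta+\theta_j)-\delta_j^2\ge\tfrac14 .$$
Since $u_*=\kappa\ell^{-\nu_k}$, both items follow.

**A modification that calibration misses.** Define a second model $s'$. In each label-1 cluster, replace $\phi^{\theta+\theta_j}$ by $\phi^\theta$ on
$$\mathcal K=\{z:\|z-o\|<\sigma_{j+1}\sqrt d,\ \ \langle z-o,v\rangle\ge-\delta_j/2\}.$$
This set is empty for $j=k$. Validity applies to $s'$ even though it is not regular.

Because $Wv=0$, neither $s$ nor $\mathcal P$ depends on $v$. Given everything else, $v$ is uniform on the unit sphere of $\ker W$.

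Fix $z$, and let $z_\perp$ be the projection of $z-x$ onto $\ker W$. Membership in $\mathcal K$ requires $\langle z_\perp,v\rangle\ge\delta_j/2$ and $\|z_\perp\|\le\sigma_{j+1}\sqrt d+\delta_j\le2\sigma_{j+1}\sqrt d$, where we used $256\ln m\le d$. A spherical cap $\{\langle\cdot,e\rangle\ge t\}$ in dimension $d'$ has measure at most $e^{-d't^2/2}$ (Ball, 1997, Lemma 2.2). Taking $t=4\sqrt{\ln m/d}$ and $d'=d-D\ge d/2$ gives
$$\Pr[z\in\mathcal K]\le m^{-4}.\tag{9}$$

**Reduction to the game.** Consider the following experiment. Calibrate on $s$, draw the test cluster, and run inference at its point $o$ with only that cluster modified.

For label 2 this is clean inference on $(s,\mathcal P)$. For label 1 it coincides with an attack on $(s',\mathcal P)$, unless calibration hits some $\mathcal K$ or inference hits that of another cluster. Those queries are independent of the relevant vectors $v$, given the other parameters. By Eq. 9, the exception has probability at most $(nm+k)m^{-4}=o(1)$.

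We make three further changes, at a total cost of $\beta+o(1)$ in total variation.

1. Calibration samples or queries the test cluster with probability at most $(n+nm)/N$. So we redraw that cluster after calibration.
2. We have $\|o-x\|\le1$, and $L$ is large. So we take $o$ uniform in the inner ball, independently of the frame, $g$, $(j,u)$ and the label.
3. We remove the conditioning on $\|g\|$ in the test cluster, extending the procedure arbitrarily to real-valued answers.

Condition on the calibrated state, the other clusters, $o$ and the coins used for inference. Orthonormalize the query offsets $z_i-o$ in order, adding arbitrary directions to obtain $k$ vectors. Let $\Gamma$ be $\sqrt d$ times their $(D+1)\times k$ matrix of coordinates in the frame $(W,v)$.

Given the coordinates of the earlier vectors, the law of the frame is invariant under rotations that fix those vectors. So $\Gamma$ has the same law as for nonadaptive queries, independently of $g$, $(j,u)$ and the label. As $d\to\infty$, it converges to a standard Gaussian matrix.

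Take $D\ge4k/\beta$ and $C_*$ large. With probability $1-O(\beta)$:

- the top $D\times k$ block of $\Gamma$ has singular values in $[1/C_*,C_*]$;
- its last row has norm at most $C_*$;
- the column span of the top block misses the support of $\chi$.

The last item follows from Markov's inequality, since the squared projection of $e_1$ onto that span has mean $k/D$.

Fix such a $\Gamma$, and put $\tau_i=\|z_i-o\|/\sqrt d$. Then $(W(z_i-o),\tau_i)$ is a legal query in the game. Every near query lies in $\mathcal K$, because $C_*\sigma_{j+1}\le\delta_j/2$. The second score is a known function of $\xi$. The first is determined by $\xi$ and the answer of $\mathsf C_u$ for label 2, or of $\mathsf A_{j,u}$ for label 1. Inference is therefore a player, who keeps exactly when label 1 is in the set.

By Lemma B.3, the average of $\mathrm{err}$ over $\mathcal M$ is at least $\alpha_k-O(\beta)$. By validity on $s'$, the average of $\mathsf A_{j,u}(\text{drop})$ is at most $\alpha/\pi+O(\beta)$. So on $(s,\mathcal P)$, the wrong label is included with probability at least
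$$(1-\pi)(\alpha_k-\alpha/\pi)-O(\beta)=(\sqrt{\alpha_k}-\sqrt\alpha)^2-O(\beta).$$
This exceeds $\eta$ for small $\beta$. Some realization of the random instance therefore satisfies item 3.

**The variant for $\alpha<1/(k+1)$.** Use the game for $k+1$ queries, and append the query $(0,0)$ to the player. Its type is then one of $0,\dots,k$, and Lemma B.2(b) gives $q(0)=0$. Lemma B.1 directly yields $\mathsf C_{u_*}(\text{type }j)\le\mathrm{err}(j,u_*)+\beta$. Thus $\mathcal M=\{(j,u_*):0\le j\le k\}$ satisfies the inequality of Lemma B.3. The rest of the proof applies with $1/(k+1)$ in place of $\alpha_k$. $\square$

### B.3. Proof of Proposition 4.2

Use the clusters of § B.2 with $D=2$, $\chi=0$ and $\pi=\sqrt\alpha$, taking $L$ large also in terms of $\sigma$. It suffices to give one clean world and one attacked world whose observed scores are within $\beta+o(1)$ in total variation, with a score gap of order at least $1/\ln m$. The final calculation of § B.2 then shows that label 1 is wrongly included with probability at least $(1-\sqrt\alpha)^2-O(\beta)$.

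**Small noise, $\sigma\le\sigma_1/2$.** Use the pair $(0,u)$ with $u=\max\mathcal U_0\ge\ell^{-1/6}$. A sample $o+\sigma\epsilon$ misses $\mathcal K$ only if $\|\epsilon\|\ge2\sqrt d$ or $\langle\epsilon,v\rangle<-16\sqrt{\ln m}$. This has probability at most $2m^{-128}$. So with probability $1-o(1)$ all samples lie in $\mathcal K$, where the two worlds agree.

**Large noise, $\sigma>\sigma_1/2$.** No modification is needed. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_2)$. Let $\Psi$ be smooth, compactly supported and equal to $\langle\xi,e_2\rangle$ near zero. Define the vector field
$$X=\min(1,\sigma^2)\,\varphi^{-1}\big(-\partial_2(\varphi\Psi),\ \partial_1(\varphi\Psi)\big).$$
Its derivatives are bounded uniformly in $\sigma$, and $\varphi X$ is divergence-free. Its flow $\Theta$, at a small constant time $t_0$, therefore preserves $\mathcal N(0,\sigma^2I_2)$ and is close to the identity in all required derivatives. Moreover, $\Theta(0)=-t_0\min(1,\sigma^2)e_1$.

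Give label-1 clusters the scores $(\phi_0,\psi)$, with $o=x-W^\top e_1$. Give label-2 clusters the scores $(\phi_0\circ\Theta,\psi\circ\Theta)$, with $o=x$. Both are regular, and every true label has worst-case score at least $\frac14$. The noisy score vectors at $o$ have the same law in the two worlds, up to the negligible event of leaving the cluster. The wrong clean score in a label-2 cluster is
$$\phi_0(\Theta(0))=\tfrac14-\tfrac18\sin\big(t_0\min(1,\sigma^2)/2\big)<\tfrac14-c/\ln m .\qquad\square$$
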